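# Sparse Event-Triggered Control of Many Copies of a Generic Plant: Nearly One Link per Copy at Small Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Lyu, Shi and Shi seek the sparsest static gain that noisy data certify to be stabilizing under given event-triggering thresholds. They test their algorithms on stacks of $N$ independent copies of one plant. This paper studies the optimum of their problem on such stacks. Let $\sigma$ be the larger threshold, and let the plant be controllable from one actuator and observable from one state coordinate. If $\sigma$ is small, $N\ge1/\sigma$, and the noise-to-signal ratio of the data is at most $\sigma$, then there is a certified deadbeat gain with at most $N(1+(\ln\frac1\sigma)^{-1+o(1)})$ nonzero entries. This holds for every fixed plant order $n$, although controlling the copies separately can require $nN$ entries. Suppose further that the plant has an eigenvalue outside the unit circle and that no ring of copies with one link each is stable. Then the exponent $-1$ is optimal among all gains that tolerate every error allowed by the thresholds, even when the model is known.

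## I. Introduction

A networked controller spends resources on transmissions and on arithmetic. Event-triggered control (ETC) reduces the first expense, and sparse control (SC) reduces the second. Yang et al. [1] combine the two in a data-driven design. They fix the thresholds of a sensor-side and an actuator-side event detector and minimize the number $\|K\|_0$ of links in the gain. Their experiments indicate that large thresholds cost links, but they give no bound on this trade-off.

The scaling analysis in [1] uses stacks of independent copies of one plant. One might expect $N$ copies to need $N$ times as many links as one copy. We show that the optimum can be much smaller, and that its dependence on the thresholds can be determined almost exactly.

Most work on SC provides algorithms, for example for quadratic performance [2], data-driven stabilization [3] and pole placement [4]. Structural methods [5] find few links that remove fixed modes, but a dynamic controller may then be needed. The closest earlier result is due to Hara, Kanno and Tanaka [6]. They reduce static cooperative stabilization of identical single-input single-output agents to stabilization by one complex gain, and they give a fourth-order agent for which cooperation helps. That mechanism is limited to plants that a complex gain stabilizes. To our knowledge, no earlier result bounds the number of static links per copy of a generic plant independently of its order.

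Let $\sigma$ be the larger threshold and put $\Lambda=\ln(1/\sigma)$. The contributions are as follows.

1. Suppose that the plant is controllable from one actuator and observable from one state coordinate. For small $\sigma$, $N\ge1/\sigma$ and sufficiently accurate data, we construct a gain that satisfies the matrix inequality of [1] and has
$$\frac{\|K\|_0}{N}\le1+\frac{\exp\big(O(\sqrt{\ln\Lambda\,\ln\ln\Lambda})\big)}{\Lambda}.$$
2. Suppose that the plant is exponentially unstable and that no ring of copies is stable. Then every gain that is robust to the errors allowed by the thresholds has $\|K\|_0/N\ge1+\Omega(1/\Lambda)$ as $\sigma\to0$. Within this error model, better data, Lyapunov functions or algorithms cannot improve the exponent.
3. For every order $n\ge2$, we give a plant that satisfies both sets of assumptions and needs $nN$ links if the copies are controlled separately.

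The first result is a mass production theorem in the spirit of Uhlig [7] and Potechin [8]. Its proof uses the generalized Clifford construction of matrix factorizations [9], [10]. It also uses a linear-algebraic version of the shift-and-interpolate idea of Cook and Mertz [11]. The lower bound combines a count of links with the gain-margin argument of Khargonekar and Tannenbaum [12]; see also [13].

Section II formulates the problem, Section III presents the results, Section IV gives the example, and Section V concludes. The longer proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_0$ counts nonzero entries. For a polynomial $p$, $|p|_1$ is the sum of the moduli of its coefficients. The letter $C$ denotes a constant that depends only on the plant $(A,B)$ and the decay parameter $\beta$. It may change between occurrences.

## II. Preliminaries

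### A. Event-Triggered and Sparse Control of Stacked Systems

Fix $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. The stack of $N$ copies has matrices $A_N=I_N\otimes A$ and $B_N=I_N\otimes B$. The controller computes $u=K\hat x$ from the last transmitted state, and the actuators apply the last transmitted input $\hat u$. Write $A_K=A_N+B_NK$, $e_x=x-\hat x$ and $e_u=u-\hat u$. The two detectors of [1] give
$$
\begin{gathered}
x(k+1)=A_Kx(k)-B_NKe_x(k)-B_Ne_u(k),\\
\|e_x\|\le\sigma_x\|x\|,\qquad \|e_u\|\le\sigma_u\|K(x-e_x)\|.
\end{gathered}\tag{1}
$$
Throughout, $\sigma=\max(\sigma_x,\sigma_u)\in(0,1)$. Each nonzero entry of $K$ is a *link*. It is directed from the copy whose state it reads to the copy whose actuator it drives.

**Definition 1.** A gain $K$ is *robustly stabilizing* if every sequence $x(k)$ satisfying (1) converges to zero.

### B. The Data-Driven Certificate

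Let $x_m(k)$ and $u_m(k)$ be measured states and inputs of the stack, with measurement errors bounded by $\epsilon_x$ and $\epsilon_u$. During data collection, process noise bounded by $\epsilon_d$ may enter through a known matrix $G$. For $0\le k<T$, set
$$
\zeta_k=\begin{bmatrix}x_m(k)\\u_m(k)\end{bmatrix},\qquad
z_k=\begin{bmatrix}x_m(k+1)\\-\zeta_k\end{bmatrix},\qquad
\Psi_k=\Omega-z_kz_k^\top ,
$$
where $\Omega=4\,\mathrm{blkdiag}(\epsilon_d^2GG^\top+\epsilon_x^2I,\ \epsilon_x^2I,\ \epsilon_u^2I)$. By [1, Sec. III-A], the true matrix $Z=[A_N\ B_N]$ satisfies
$$[I\ \ Z]\,\Psi_k\,[I\ \ Z]^\top\succeq0\quad\text{for all }k.\tag{2}$$
Let $\gamma>0$ be the smallest eigenvalue of $T^{-1}\sum_k\zeta_k\zeta_k^\top$. We call $\delta=(\|\Omega\|/\gamma)^{1/2}$ the *noise-to-signal ratio*.

Fix $\beta\in(0,1)$. Given $P\succ0$ and $\alpha_1,\alpha_2>0$, let $Q$ be the matrix of the following quadratic form in $(x,e_x,e_u)$:
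$$\beta x^\top Px+\alpha_1\big(\|e_x\|^2-\sigma_x^2\|x\|^2\big)+\alpha_2\big(\|e_u\|^2-\sigma_u^2\|K(x-e_x)\|^2\big).$$

**Definition 2.** A gain $K$ is *certified* if there are $P\succ0$, $\alpha_1,\alpha_2>0$ and $\theta_k\ge0$ such that $Q\succ0$ and
$$
\begin{bmatrix}P^{-1}&0\\0&-YQ^{-1}Y^\top\end{bmatrix}-\sum_k\theta_k\Psi_k\succeq0,
\qquad Y=\begin{bmatrix}I&0&0\\K&-K&-I\end{bmatrix}.\tag{3}
$$

Up to Schur complements, (3) is the constraint of the $\ell_0$ problem that Algorithm 1 of [1] approximates, with the slack matrix there set to $\alpha_2^{-1}I$.

A certified gain is robustly stabilizing. Indeed, (2) and (3) give $ZYQ^{-1}Y^\top Z^\top\preceq P^{-1}$, or equivalently $(ZY)^\top PZY\preceq Q$. Hence $x^\top Px$ contracts by the factor $\beta$ along (1).

### C. Problem Formulation

Let $S_{\rm rob}\le S_{\rm cert}$ be the least values of $\|K\|_0$ over robustly stabilizing gains and certified gains, respectively.

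**Problem 1.** Determine $S_{\rm rob}/N$ and $S_{\rm cert}/N$ for large stacks and small thresholds.

The upper bound uses the following assumption, which holds for almost every $(A,B)$.

**Assumption 1.** There are a column $b$ of $B$ and a standard basis vector $\mathbf e$ such that $(A,b)$ is controllable and $(\mathbf e^\top,A)$ is observable.

A *ring* is a group of one or more copies whose links form a single directed cycle through all of them. Let $\mathcal M=\prod_i\max(1,|\lambda_i(A)|)$. The lower bound uses the following assumption.

**Assumption 2.** $\mathcal M>1$, and no ring has a Schur closed-loop matrix.

## III. Main Results

We first represent gains by networks of scalar signals. We then construct a sparse network and prove the lower bound.

### A. Network Representation

Let Assumption 1 hold, and let $q$ be the delay variable. Choose a row $K_0$ such that $A_0=A+bK_0$ is nilpotent, and put
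$$
\nu(q)=q(I-qA_0)^{-1}b=\sum_{i=1}^nq^iA_0^{i-1}b,\qquad a=1+K_0\nu,\qquad c=\mathbf e^\top\nu .
$$
By controllability, there is a row $f$ with $f\nu=q$. The transfer function $c/a=\mathbf e^\top(q^{-1}I-A)^{-1}b$ has degree $n$. Hence $a$ and $c$ are coprime, and one of them, denoted $\varphi$, has degree exactly $n$. Note that $a(0)=1$.

A *network* has external inputs $v$ and finitely many nodes, each carrying a scalar signal $\xi_i$. There are two kinds of nodes.

- A *register* obeys $\xi_i=q(W\xi+W'v)_i$, with real weight matrices $W$ and $W'$.
- A *chain node* obeys $a\xi_i=c\xi_{i^-}$, where $i^-$ is its predecessor. Chain nodes form disjoint paths. Each path starts from its own register, called its *head*.

We collect these equations as $\Pi(q)\xi=qW'v$, where the rows of $W$ and $W'$ at chain nodes are zero. The outputs are a list of distinct nodes, and they define the transfer matrix of the network.

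The *overhead* is the number of registers plus $\|[W\ W']\|_0$. Put $\varrho=4/\sqrt\beta$. The network has *height* at most $h\ge1$ if $\Pi(q)$ is invertible for every $q\in\mathbb C$ and
$$\|[W\ W']\|\le e^h,\qquad \|\Pi(q)^{-1}\|\le e^h\quad\text{for }|q|\le\varrho .$$

Each node will be one copy of the plant. The overhead controls the number of links, and the height controls the admissible thresholds.

**Lemma 1.** A network with $N$ nodes, no inputs, overhead $X$ and height at most $h$ yields a gain with $\|K\|_0\le N+nX$ and $A_K$ nilpotent. Moreover, for some $1\le\Gamma\le Ce^{2h}$,
$$\|K\|\le\Gamma,\qquad\|(I-qA_K)^{-1}\|\le\Gamma\quad\text{for }|q|\le\varrho.\tag{4}$$

*Proof:* In each copy, use only the actuator $b$. Apply $u_i=\mathbf e^\top x_{i^-}$ at a chain node, and $u_i=K_0x_i+\sum_jW_{ij}fx_j$ at a register. This uses at most $N+nX$ links.

Write this feedback as $I\otimes K_0+K'$. Then $\|K'\|\le Ce^h$, and the definitions of $a$, $c$ and $f$ give $I-K'(I\otimes\nu)=\Pi$. The Woodbury identity yields
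$$(I-qA_K)^{-1}=\big[I+(I\otimes\nu)\Pi^{-1}K'\big]\big[I\otimes(I-qA_0)^{-1}\big]$$
for every $q\in\mathbb C$. This proves nilpotency and (4). $\square$

**Lemma 2.** There is a constant $C$ such that the gain in Lemma 1 is certified whenever $\max(\sigma,\delta)\le1/(C\Gamma^3)$.

*Proof:* See Appendix A.

We use two composition rules. When networks are placed in parallel, overheads add and the height is the maximum of the heights.

In a *cascade* of $J$ stages, the inputs of each stage are wired to distinct signals among the external inputs and the nodes of earlier stages. Overheads again add. If every stage has height at most $h$, then the cascade has height at most
$$J\big(2h+\ln(\varrho J)\big).\tag{5}$$
To see this, write $\Pi=\Pi_0-q\Xi$. Here $\Pi_0$ is block diagonal, $\Xi$ is strictly block triangular, and $\|\Xi\|\le Je^h$. Then $\Pi^{-1}=\sum_{i<J}(q\Pi_0^{-1}\Xi)^i\Pi_0^{-1}$, which gives (5).

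A single layer of registers realizes $qW'$ for any real matrix $W'$. A delay line $q^i$ has overhead $2i$ and height at most $Ci$.

### B. Stabilization with Nearly One Link per Copy

Almost all copies will lie in long chains, where they cost one link each. A long chain needs a stabilizing controller of high order. We build that controller from shorter chains that have already been stabilized, and we share its coefficients among many long chains.

Let $t$ be a sufficiently large integer. All chains will have length at most $2^t$. Set
$$s=\lceil\sqrt{t\log_2t}\,\rceil,\qquad\kappa=2^s,\qquad d=2s,$$
$$\mathcal L=\{0,\kappa\}\cup\{2^i,\ \kappa-2^i:0\le i<s\}.$$

A real polynomial matrix $F$ with $R$ rows is *tame* if

- it has at most $tR$ columns and $F(0)=0$;
- each row and each column has at most $t\kappa$ nonzero entries;
- each entry $p$ satisfies $|p|_1\le C_0^{2^t}$.

The constant $C_0$ depends only on the plant and is fixed in the proof of the next lemma. That lemma provides a controller for a group of chains of length $L$. The controller reads each chain at only $|\mathcal L|$ positions, and its degree is only about $nL/\kappa$.

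**Lemma 3.** Let $\mu\ge d^2$ be an integer, let $L=\kappa\mu$, and suppose that $dnL\le2^t$. Put $g_\ell=a^{(\kappa-\ell)\mu}c^{\ell\mu}$ and $R=2d^{d\kappa+2}$. There are a real $R\times R$ polynomial matrix $M$ and a permutation matrix $U$ such that
$$M^d=I,\qquad U^{-1}M=g_0I-\sum_{\ell\in\mathcal L}g_\ell F_\ell ,\tag{6}$$
where the block row $F=[F_\ell]_{\ell\in\mathcal L}$ is tame and has degree at most $n(\mu+1)$.

*Proof:* See Appendix B.

We say that a polynomial $\psi$ has *cost* at most $E\ge1$ if, for some positive integer $r\le e^E$, there is a network with transfer matrix $\psi I_r$, overhead at most $rE$, and height at most $2^tE$.

The next lemma implements many copies of a tame controller. The overhead per copy can be far smaller than the number of its coefficients.

**Lemma 4.** Let $1\le j\le t$. For $0\le i<j$, let $\psi_i$ be a product of powers of $q$ and $\varphi$, with degree $2^i$ and cost at most $E$. Let $F$ be tame, with $R$ rows and degree less than $2^j$. Then, for some $r\le t^te^{tE}$, there is a network with transfer matrix $I_r\otimes F$, overhead at most $t^CrR(E+\kappa)$, and height at most $t^C2^tE$. Its outputs are registers that no node reads.

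*Proof:* See Appendix C.

Applying these two lemmas recursively gives the required network.

**Proposition 1.** There is a constant $C_1$ such that, for every sufficiently large $t$, some network without inputs has $N_0\le\exp(2^{C_1s})$ nodes, overhead at most $N_02^{-t+C_1s}$, and height at most $2^{t+C_1s}$.

*Proof:* See Appendix D.

**Theorem 1.** Let Assumption 1 hold. There are constants $C,\sigma_0>0$, depending only on $(A,B,\beta)$, with the following property. If $\sigma\le\sigma_0$, $N\ge1/\sigma$ and $\delta\le\sigma$, then there is a certified gain $K$ such that $A_K$ is nilpotent and
$$\|K\|_0\le N\left(1+\frac{\exp\big(C\sqrt{\ln\Lambda\,\ln\ln\Lambda}\big)}{\Lambda}\right),\qquad\Lambda=\ln\frac1\sigma .$$

*Proof:* Take the largest $t$ with $2^{t+C_1s}\le\Lambda/7$. Then $2^t\ge\Lambda2^{-Cs}$ and $s\le C\sqrt{\ln\Lambda\ln\ln\Lambda}$.

Place $\lfloor N/N_0\rfloor$ networks from Proposition 1 in parallel. Add fewer than $N_0$ isolated registers to obtain $N$ nodes. The height is at most $\Lambda/7$. Since $N\ge e^\Lambda$, the overhead per node is at most
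$$2^{-t+C_1s}+\exp(2^{C_1s}-\Lambda)\le2^{Cs}/\Lambda .$$
Lemma 1 gives the link count and nilpotency, with $\Gamma\le C\sigma^{-2/7}$. For small $\sigma$ we have $C\Gamma^3\le1/\sigma$, so Lemma 2 applies. $\square$

### C. The Lower Bound

Removing links creates long chains, and long chains tolerate only small triggering errors.

**Theorem 2.** Let Assumption 2 hold. For every $N\ge1$ and $\sigma\in(0,1)$, every robustly stabilizing gain satisfies
$$\|K\|_0\ge N\left(1+\frac{\ln\mathcal M}{2\ln\mathcal M+3\ln(2/\sigma)}\right).$$

*Proof:* See Appendix E.

**Corollary 1.** Let Assumptions 1 and 2 hold. As $\sigma\to0$, uniformly over $N\ge1/\sigma$ and data with $\delta\le\sigma$,
$$\frac{S_{\rm rob}}N=1+\Big(\ln\frac1\sigma\Big)^{-1+o(1)},\qquad\frac{S_{\rm cert}}N=1+\Big(\ln\frac1\sigma\Big)^{-1+o(1)}.$$

*Proof:* Combine Theorems 1 and 2 with $S_{\rm rob}\le S_{\rm cert}$. $\square$

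**Remark 1.** The condition on rings cannot be dropped. If some ring is Schur, tile the stack with it and stabilize the remaining copies separately. A block-diagonal quadratic Lyapunov function then gives $S_{\rm rob}\le N+O(1)$ for all $\sigma$ below a bound independent of $N$.

**Remark 2.** Theorem 1 concerns the optimal value of the design problem. The gain is built from $(A,B)$ and then certified by the data. The constants are large, and we make no claim for small stacks or for the thresholds simulated in [1]. Theorem 2 concerns the error model (1), on which the stability analysis of [1] is based. It does not cover analyses that use the exact sample-and-hold dynamics of the errors.

## IV. Example

### A. An Unstable Plant of Order $n$

Let $n\ge2$. Take $(A,B)$ in single-input controllable companion form, with characteristic polynomial $(z-2)^n$. The first state coordinate makes the plant observable, so Assumption 1 holds.

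For a single copy, each entry of the gain changes exactly one coefficient of the characteristic polynomial. A zero entry leaves a coefficient of modulus $\binom ni2^{n-i}$ with $i<n$. In a monic Schur polynomial, that coefficient has modulus at most $\binom ni$. Hence one copy needs all $n$ links, and every block-diagonal stabilizing gain has $nN$ links.

In particular, no ring with one copy is Schur. A ring with $r\ge2$ copies has no self-links. Its closed-loop matrix has dimension $nr$ and trace $2nr$, so it is not Schur either. Thus Assumption 2 holds with $\mathcal M=2^n$.

By Corollary 1, the optimal number of links per copy is $1+\Lambda^{-1+o(1)}$ in the stated regime. Separate design loses a factor that tends to $n$.

### B. Comparisons with Existing Literature

The coefficient argument also rules out a complex gain on any one state coordinate. The mechanism of [6] therefore does not give one link per copy for this plant.

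A fixed pattern that permits arbitrary pole placement needs $nN$ free entries, by a dimension count. Theorem 1 places all $nN$ poles at zero with $(1+o(1))N$ entries.

Algorithm 1 of [1] can miss this saving for a structural reason. Suppose that its linearization point is block diagonal, and that the set $\{\Psi_k\}$ is invariant under changing the sign of any one copy. Averaging over these sign changes preserves feasibility of its convex subproblem and deletes the off-diagonal blocks of $K$ and $P$. The $\ell_1$ weights are positive, so every optimal $K$ is block diagonal, and $P$ can be chosen block diagonal. In this symmetric situation, the iteration can stay at $nN$ links forever.

## V. Conclusion

For large stacks of a generic plant, small thresholds and accurate data, the co-design problem of [1] has solutions with nearly one link per copy, whatever the fixed plant order. If the plant is also exponentially unstable and has no stable ring, the optimal excess over one link per copy is $(\ln\frac1\sigma)^{-1+o(1)}$. It remains open whether the $o(1)$ term can be removed, and what the limit is for plants that need several actuators or sensors.

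## Appendix

### A. Proof of Lemma 2

By (4) and Cauchy's estimate, $\|A_K^i\|\le\Gamma\varrho^{-i}$. Hence $P=\sum_{i\ge0}(8/\beta)^i(A_K^i)^\top A_K^i$ satisfies
$$I\preceq P\preceq2\Gamma^2I,\qquad A_K^\top PA_K\preceq\tfrac\beta8P .$$
The second inequality is equivalent to $A_KP^{-1}A_K^\top\preceq\frac\beta8P^{-1}$.

Take $\alpha_1=\alpha_2=\alpha=1+96\|B\|^2\Gamma^4$. If the constant in the lemma is large enough, then $6\alpha\sigma^2\Gamma^2\le\beta$. Using $\|K(x-e_x)\|^2\le2\Gamma^2(\|x\|^2+\|e_x\|^2)$, we obtain
$$Q\succeq\tfrac12\,\mathrm{blkdiag}(\beta P,\alpha I,\alpha I).$$
Thus $H=YQ^{-1}Y^\top$ has $\|H\|\le C\Gamma^2$. Since $ZY=[A_K\ \ {-B_NK}\ \ {-B_N}]$,
$$ZHZ^\top\preceq\tfrac14P^{-1}+\frac{4\|B\|^2\Gamma^2}{\alpha}I\preceq\tfrac13P^{-1}.$$

Write any test vector for (3) as $p=(y,\ Z^\top y+w)$. The first matrix in (3) contributes at least
$$\tfrac13y^\top P^{-1}y-2\|H\|\|w\|^2 .$$
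By (2), $(z_k^\top p+\zeta_k^\top w)^2\le C\|\Omega\|\|y\|^2$. Therefore
$$(z_k^\top p)^2\ge\tfrac12(\zeta_k^\top w)^2-C\|\Omega\|\|y\|^2 .$$
Also $p^\top\Omega p\le\|\Omega\|(C\|y\|^2+2\|w\|^2)$. For $\delta^2\le1/8$, averaging over $k$ gives
$$-\frac1{T\gamma}\sum_kp^\top\Psi_kp\ge\tfrac14\|w\|^2-C\delta^2\|y\|^2 .$$
Choose $\theta_k=8\|H\|/(T\gamma)$. The quadratic form in (3) is then at least $\big(\frac1{6\Gamma^2}-C\Gamma^2\delta^2\big)\|y\|^2$. This is nonnegative under the hypothesis on $\delta$. $\square$

### B. Proof of Lemma 3

*Step 1: Expansion in $a$ and $c$.* The polynomials $a$ and $c$ are coprime, and their maximum degree is $n$. Hence $(p',p'')\mapsto ap'+cp''$ is a bijection from pairs of polynomials of degree less than $n$ to polynomials of degree less than $2n$.

Let $J\ge1$. Every monomial of degree less than $n(J+1)$ has the form $q^{i'}q^{i''}$ with $i'\le n(J-1)$ and $i''<2n$. Expand $q^{i''}$ by the bijection. It follows that every $p$ of degree less than $n(J+1)$ equals $ap'+cp''$, where $p'$ and $p''$ have degree less than $nJ$ and $|p'|_1+|p''|_1\le C|p|_1$. Iterating gives
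$$p=\sum_{i=0}^Jr_i\,a^{J-i}c^i,\qquad\deg r_i<n,\qquad\sum_i|r_i|_1\le C^J|p|_1 .\tag{7}$$

*Step 2: Writing $1$ as a sum of products.* Let $\eta$ be the power series $1/g_0=a^{-L}$ truncated modulo $q^d$. Then $\eta(0)=1$. Cauchy's estimate on a disc where $|a|\ge1/2$ gives $|\eta|_1\le C^L$. We have
$$1-(\eta g_0)^d=q^dp,\qquad\deg p\le dnL+d^2-2d,\qquad|p|_1\le C^{dL}.$$
Since $\mu\ge d^2$, (7) applies with $J=(d\kappa+1)\mu$. Group its terms by $h=\min(\lfloor i/\mu\rfloor,d\kappa)$. This gives
$$p=\sum_{h=0}^{d\kappa}p_h\,a^{(d\kappa-h)\mu}c^{h\mu},\qquad\deg p_h<n(\mu+1),\qquad|p_h|_1\le C^{dL}\le C^{2^t}.$$

Every $h\in\{0,\dots,d\kappa\}$ is a sum $\ell_{h1}+\dots+\ell_{hd}$ of $d$ elements of $\mathcal L$. For $h\le s\kappa$, use at most $s$ copies of $\kappa$, at most $s$ powers of two, and zeros. For larger $h$, represent $d\kappa-h$ and replace each $\ell$ by $\kappa-\ell$. Therefore
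$$1=(\eta g_0)^d+\sum_{h=0}^{d\kappa}(qp_hg_{\ell_{h1}})(qg_{\ell_{h2}})\cdots(qg_{\ell_{hd}}).\tag{8}$$

*Step 3: The Clifford construction.* Number the $d\kappa+2$ products in (8) by $i=0,\dots,d\kappa+1$, starting with $(\eta g_0)^d$. Let $X_i$ be the weighted $d\times d$ cyclic shift whose weights are the $d$ factors of product $i$. Then $X_i^d$ is that product times $I$.

Let $\omega$ be a primitive $d$th root of unity and let $D=\mathrm{diag}(1,\omega,\dots,\omega^{d-1})$, so that $DX_i=\omega X_iD$. Put
$$T_i=D^{\otimes i}\otimes X_i\otimes I_d^{\otimes(d\kappa+1-i)},\qquad M=\sum_iT_i .$$
For $i<i'$ we have $T_{i'}T_i=\omega T_iT_{i'}$. The intermediate Gaussian binomial coefficients of order $d$ vanish at $\omega$. Hence $(X+X')^d=X^d+X'^d$ whenever $X'X=\omega XX'$. By induction and (8),
$$M^d=\sum_iT_i^d=I .$$
Replace each complex coefficient by its real $2\times2$ representation. The resulting matrix, still denoted $M$, is real, has size $R$, and satisfies $M^d=I$.

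Now $T_0=\eta g_0U$ for a permutation matrix $U$, so $U^{-1}T_0=g_0I-g_0(1-\eta)I$. Each other $T_i$ has at most two nonzero entries per row and column. Each such entry is $qg_\ell$ or $qp_hg_\ell$, multiplied by a real number of modulus at most one.

Collecting the terms belonging to each $g_\ell$ gives (6), with $F(0)=0$ and $\deg F\le n(\mu+1)$. The matrix $F$ has at most $(2s+2)R\le tR$ columns, and at most $2(d\kappa+2)\le t\kappa$ nonzero entries per row and column. The coefficient bounds above determine $C_0$. $\square$

### C. Proof of Lemma 4

*Step 1: A multilinear expansion.* Write $F=F^{\rm lo}+q^{2j+2}F^{\rm hi}$ with $\deg F^{\rm lo}\le2j+1$. Divide each entry of $F^{\rm hi}$ by $\psi_{j-1}$. Divide the quotient and the remainder by $\psi_{j-2}$, and continue down to $\psi_0$. This gives
$$F^{\rm hi}=\Phi(\psi_0,\dots,\psi_{j-1}),$$
where the real polynomial matrix $\Phi$ has degree at most one in each variable. Zero entries of $F$ remain zero in $\Phi$.

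The roots of $\psi_i$ have modulus at most $C$, and its leading coefficient has modulus between $C^{-2^i}$ and $C^{2^i}$. Hence $|\psi_i|_1$ and the first $2^i$ coefficients of $1/\psi_i$ at infinity are bounded by $C^{2^i}$. Dividing a polynomial of degree less than $2^{i+1}$ by $\psi_i$ therefore increases the total coefficient norm by a factor of at most $C^{2^i}$.

Multiplying these factors shows that the entries of $\Phi$ have coefficient norm at most $C^{2^t}$. Their values on the grid $\{0,\dots,t\}^j$ obey a bound of the same form.

*Step 2: An identity for batches.* Identify $\mathbb R^t$ with the polynomials $p(\tau)$ of degree less than $t$. Let $\mathsf S$ be multiplication by $\tau$ modulo $\tau^t$. Define two matrices that depend on a scalar $y$.

- $\mathrm{Enc}(y)$ maps $p$ to the values of $p(\tau-y)$ at $\tau=0,\dots,t$.
- $\mathrm{Dec}(y)$ maps $t+1$ values to $\tilde p(\tau+y)\bmod\tau^t$, where $\tilde p$ is their interpolating polynomial of degree at most $t$.

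Both are polynomial in $y$, with degree at most $t$ and coefficients bounded by $e^{Ct^2}$. Interpolation is exact for $p(\tau-y)$ and for $\tau p(\tau-y)$. Hence
$$\mathrm{Dec}(y)\,\mathrm{Enc}(y)=I,\qquad\mathrm{Dec}(y)\,\mathrm{diag}(0,\dots,t)\,\mathrm{Enc}(y)=yI+\mathsf S .$$
Take tensor products of these identities and use linearity. For every multilinear polynomial $\phi$ in $j$ variables,
$$
\Big(\bigotimes_i\mathrm{Dec}(y_i)\Big)\ \mathrm{diag}\big(\phi(\zeta)\big)_{\zeta\in\{0,\dots,t\}^j}\ \Big(\bigotimes_i\mathrm{Enc}(y_i)\Big)
=\phi(y_0I+\mathsf S_0,\dots,y_{j-1}I+\mathsf S_{j-1}).\tag{9}
$$
Here $\mathsf S_i$ acts along axis $i$ of an array indexed by $\{0,\dots,t-1\}^j$.

The sum of the indices takes at most $t^2$ values. Choose a set $\mathcal A$ of $\rho\ge t^{j-2}$ positions on which this sum is constant. Every nonconstant monomial in the $\mathsf S_i$ increases the sum. The $\mathcal A\times\mathcal A$ submatrix of (9) is therefore exactly $\phi(y_0,\dots,y_{j-1})I_\rho$.

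*Step 3: The network.* A matrix $q\sum_{l=0}^tG_l\psi_i^l$, with constant $G_l$, can be realized in $t+1$ stages. Pass every input through $t$ successive filters $\psi_i$, and let one layer of registers read all $t+1$ versions. This realizes $q\,\mathrm{Enc}(\psi_i)$ and $q\,\mathrm{Dec}(\psi_i)$.

For each column of $F$, place $\rho$ input signals at the positions $\mathcal A$ of an array. Fill the other positions with zero signals, supplied by isolated registers. Then proceed as follows.

1. Apply $q\,\mathrm{Enc}(\psi_i)$ along axis $i$, for each $i<j$.
2. At each grid point $\zeta$, apply $q\Phi(\zeta)$ with one layer of registers.
3. Apply $q\,\mathrm{Dec}(\psi_i)$ along axis $i$, for each $i<j$.

By (9), the positions $\mathcal A$ now carry the outputs of $\rho$ copies of $q^{2j+1}F^{\rm hi}$. Attach a delay line of length $2j$ to each input. Since $F^{\rm lo}(0)=0$, one final layer of registers produces $q^{2j+2}F^{\rm hi}+F^{\rm lo}=F$. No node reads this layer.

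The filters $\psi_i$ are available in batches of size $r_i\le e^E$. Run $\prod_ir_i$ copies of the construction in parallel, so that every stage consists of complete batches. Then $r=\rho\prod_ir_i\le t^te^{tE}$.

Every array has at most $(t+1)^j\le3t^2\rho$ entries. The construction thus uses at most $t^CrR$ scalar filters, each with overhead at most $E$. It uses at most $t^CrR\kappa$ further registers and weights. There are $O(t^2)$ stages. By the coefficient bounds and the row and column sparsity of $F$, each stage has height at most $C2^tE$. Now (5) gives the height bound. $\square$

### D. Proof of Proposition 1

*Step 1: A stabilized group of chains.* Take $M$, $U$, $F$ and $L$ from Lemma 3. Suppose that a network $\mathcal N$ of height at most $h$ realizes $I_r\otimes F$, and that its outputs are registers that no node reads. We omit the factor $I_r$ below.

Attach a chain of length $L$ to each output. Let $\xi_0$ be the vector of heads, and let $\xi_i$ be the vector of $i$th chain nodes. Wire the input of $F_\ell$ to $\xi_{\ell\mu}$. Add a new input term $qU^{-1}v$ to the equations of the heads. This adds $rR$ to the overhead.

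To analyze the new network, fix $q\in\mathbb C$ and add an arbitrary vector $w$ to the right-hand side of its equations. The chain equations become $a\xi_i-c\xi_{i-1}=w_i$. Since $a$ and $c$ have no common zero, their general solution is
$$\xi_i=a^{L-i}c^i\,y+\xi_i',\qquad0\le i\le L,$$
where $y$ is free and $\xi'$ is a particular solution.

If $|a|\ge|c|$, compute $\xi'$ forward from $\xi'_0=0$. Otherwise compute it backward from $\xi_L'=0$. On the disc $|q|\le\varrho$, the function $\max(|a|,|c|)$ is bounded away from zero. Hence $\|\xi_i'\|\le CL\|w\|$ there.

The equations of $\mathcal N$ determine all its nodes from the signals $\xi_{\ell\mu}$, $v$ and $w$. In particular,
$$\xi_0=\sum_\ell F_\ell\,\xi_{\ell\mu}+qU^{-1}v+w',$$
where $w'$ is linear in $w$ and $\|w'\|\le e^h\|w\|$ on the disc. The new input appears unchanged because no node of $\mathcal N$ reads the heads internally. Substituting the chain solution and using (6), we obtain
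$$U^{-1}My=qU^{-1}v+w'-\xi_0'+\sum_\ell F_\ell\,\xi'_{\ell\mu}.\tag{10}$$

The matrix $M$ has the polynomial inverse $M^{d-1}$. If $v=0$ and $w=0$, then (10) forces $y=0$, and all signals vanish. The new network matrix is therefore invertible for every $q$.

On the disc, $\|F\|$, $\|M\|$ and $|a^{L-i}c^i|$ are at most $C^{2^t}$. Solve (10) with $v=0$, and then recover the other nodes. This shows that the new network has height at most $C(h+d2^t)$.

For $w=0$, (10) gives $y=qM^{-1}v$. Take $\xi_0$ as the output if $\varphi=a$, and $\xi_L$ otherwise. The transfer matrix is $q\varphi^LM^{-1}$. Because $M^d=I$, a cascade of $d$ such networks has transfer matrix
$$(q\varphi^L)^d\,I_{rR}.\tag{11}$$
Stabilized chains can thus serve as scalar filters in Lemma 4.

*Step 2: Induction.* We construct $\psi_0,\dots,\psi_t$, each a product of powers of $q$ and $\varphi$, such that $\psi_i$ has degree $2^i$ and cost at most
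$$\kappa\,(2t^{C_2})^{\lfloor i/s\rfloor+1}.\tag{12}$$
The constant $C_2$ is independent of $i$ and $t$. Given $i$, put $\mu=\lfloor(2^i-d)/(dn\kappa)\rfloor$.

If $\mu<d^2$, then $2^i<d+d^3n\kappa$. The delay line $\psi_i=q^{2^i}$ has cost at most $t^C\kappa$.

If $\mu\ge d^2$, apply Lemma 3 with $L=\kappa\mu$. Its matrix $F$ satisfies
$$\deg F\le n(\mu+1)\le2n\mu\le\frac{2^{i+1}}{d\kappa}<2^{i-s}.$$
Lemma 4 therefore applies with $j=i-s\ge1$. By induction, we may take $E=\kappa(2t^{C_2})^{\lfloor i/s\rfloor}$. Step 1 then gives (11), whose degree is $d+dnL$. This falls short of $2^i$ by less than $dn\kappa$. Append delay lines to make the degree exactly $2^i$, and call the resulting polynomial $\psi_i$.

The batch size is $rR$. Both $\ln(rR)$ and the overhead per signal are at most $t^C(E+\kappa)$. By (5), the height is at most $2^tt^C(E+\kappa)$. Since $E\ge\kappa$, the cost is at most $2t^CE$. The constant $C$ here does not depend on $E$, so a sufficiently large $C_2$ proves (12).

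*Step 3: The last level.* Since $(t/s)\log_2t\le s$, the cost bound (12) for $\psi_t$ is at most $2^{Cs}$. Let $r_*$ be the batch size of its network.

For large $t$, this network arises from the case $\mu\ge d^2$. It contains at least $r_*dL\ge r_*2^{t-1}/n$ chain nodes, and its overhead is at most $r_*2^{Cs}$. This gives the required ratio of overhead to nodes.

Each register heads at most one chain, of length at most $2^t$. Hence
$$N_0\le(2^t+1)\,r_*2^{Cs}\le\exp(2^{Cs}).$$
The height is at most $2^{t+Cs}$. Deleting the external inputs leaves $\Pi$ unchanged and completes the proof. $\square$

### E. Proof of Theorem 2

*Step 1: Counting links.* Let $K$ be robustly stabilizing, with $\|K\|_0=N+X$. Zero errors are allowed in (1), so $A_K$ is Schur.

Consider the directed multigraph of links on the $N$ copies. If a copy had no incoming link or no outgoing link, then $A$ would be a diagonal block in a block-triangular form of $A_K$. This is impossible because $\mathcal M>1$. Thus all indegrees and outdegrees are positive.

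Call a copy *plain* if both of its degrees equal one. The number $N'$ of other copies is at most $2X$. The number of links that leave those copies is $N'+X\le3X$.

A cycle of plain copies would be an isolated Schur ring, contrary to Assumption 2. The plain copies therefore form disjoint paths. Each maximal path is entered by a link from a copy that is not plain. If every such path has at most $L_*$ copies, then
$$N\le2X+3XL_*.\tag{13}$$

*Step 2: The length of a path.* Consider a path of $L$ plain copies. If $\sigma=\sigma_u$, select the link entering its first copy. It is the only nonzero entry in its row of $K$. Otherwise, select the link leaving its last copy. It is the only nonzero entry in its column.

In either case, a constant relative error $\epsilon\in[-\sigma,\sigma]$ on the corresponding signal component is allowed in (1). It multiplies the selected entry by $1-\epsilon$. Let $K(\epsilon)$ be the resulting gain. The perturbation has rank at most one, so
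$$\det(I-qA_{K(\epsilon)})=\det(I-qA_K)\,\big(1-\epsilon\,\Theta(q)\big),$$
where $\Theta$ is analytic in the unit disc and $\Theta(0)=0$. Since $A_{K(\epsilon)}$ is Schur for all real $|\epsilon|\le\sigma$, the function $\sigma\Theta$ omits $(-\infty,-1]\cup[1,\infty)$.

At $\epsilon=1$ the selected link is cut. The path then contributes $L$ diagonal blocks $A$ to a block-triangular form of $A_{K(1)}$. For each eigenvalue $\lambda$ of $A$ with $|\lambda|>1$, the function $\Theta-1$ therefore vanishes at $1/\lambda$. The order of this zero is at least $L$ times the multiplicity of $\lambda$.

The map $\mathcal J(w)=2w/(1+w^2)$ sends the unit disc conformally onto the complement of the two omitted rays. Write $\sigma\Theta=\mathcal J\circ g$ and $\sigma=\mathcal J(w_0)$, with $g(0)=0$ and $0<w_0<1$. The function
$$\frac{w_0-g}{1-w_0g}$$
maps the disc into itself, equals $w_0$ at the origin, and has all the zeros just listed. Dividing by their Blaschke product and applying the maximum principle gives $w_0\le\mathcal M^{-L}$.

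Thus $\sigma\le2w_0\le2\mathcal M^{-L}$. We may take $L_*=\ln(2/\sigma)/\ln\mathcal M$ in (13), which proves the theorem. $\square$

## References

[1] Z. Yang, X. Lyu, D. Shi, and L. Shi, "Data-driven co-design of event-triggered and sparse control for resource-aware networked control systems," arXiv:2605.17816, 2026.

[2] F. Lin, M. Fardad, and M. R. Jovanović, "Design of optimal sparse feedback gains via the alternating direction method of multipliers," *IEEE Trans. Autom. Control*, 2013.

[3] J. Eising and J. Cortés, "Informativity for centralized design of distributed controllers for networked systems," in *Proc. European Control Conf.*, 2022.

[4] V. Katewa and F. Pasqualetti, "Minimum-gain pole placement with sparse static feedback," arXiv:1805.08762.

[5] S. Pequito, S. Kar, and A. P. Aguiar, "A framework for structural input/output and control configuration selection in large-scale systems," *IEEE Trans. Autom. Control*, 2016.

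[6] S. Hara, M. Kanno, and H. Tanaka, "Cooperative gain output feedback stabilization for multi-agent dynamical systems," in *Proc. IEEE Conf. Decision and Control*, 2009.

[7] D. Uhlig, "On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements," *Math. Notes*, 1974.

[8] A. Potechin, "A note on amortized branching program complexity," in *Proc. Computational Complexity Conf.*, 2017.

[9] L. N. Childs, "Linearizing of $n$-ic forms and generalized Clifford algebras," *Linear and Multilinear Algebra*, 1978.

[10] J. Backelin and J. Herzog, "On Ulrich-modules over hypersurface rings," in *Commutative Algebra*, MSRI Publications 15, 1989.

[11] J. Cook and I. Mertz, "Tree evaluation is in space $O(\log n\cdot\log\log n)$," in *Proc. ACM Symp. Theory of Computing*, 2024.

[12] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, 1985.

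[13] M. Fu and L. Xie, "The sector bound approach to quantized feedback control," *IEEE Trans. Autom. Control*, 2005.
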